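# What Should a Mentor Teach? Optimal Curriculums for Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

MentorNet weights each training sample by a function of its loss, its label and the epoch. It learns this function by predicting whether the label is correct. We ask whether this is the right target, and how much is lost by allowing the mentor only to reweight. We answer both questions for linear students on Gaussian data whose size is proportional to the dimension. The probability of a correct label is not the optimal weight. In regression, the optimal weight is obtained by dividing the odds of a correct label by the ratio of the test error to the noise variance. Nothing is lost by reweighting: a memoryless mentor with weights in $[0,1]$ makes plain SGD as accurate as any first-order method. In binary classification, gradient descent under an explicit curriculum converges to a Bayes-optimal student, at every sample ratio and every noise fraction.

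## 1. Introduction

Jiang et al. (2018) train a student on corrupted labels under the supervision of a second network, MentorNet. The mentor can only multiply each sample's loss by a weight in $[0,1]$. It sees the loss history, the label and the epoch, and its data-driven version is fitted by cross-entropy to the event that the label is correct. Their experiments show large gains.

Two questions about this design remain open. First, the mentor is trained to detect wrong labels but is judged by the student's test error, and the two goals need not agree. Second, it is not known how good a student can be obtained from such a restricted mentor.

We study these questions where the best possible error is known exactly: a linear student, $n$ Gaussian samples in dimension $d$, and $n/d\to\delta\in(0,\infty)$. In this regime the student partly memorizes its labels. The best first-order method is Bayes approximate message passing (AMP), which stores a correction for every sample. Its fixed point is known to be a stationary point of a specially designed loss. Under label corruption that loss is non-convex, and existing guarantees for gradient descent on such losses need $\delta$ to be large (Section 5).

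Our three results hold for every $\delta$ and every noise fraction in $(0,1)$.

- We identify the only mentor with which an optimal student is in equilibrium. It differs from the cross-entropy mentor (Theorem 1).
- We show that a mentor seeing only the current loss, the label and the epoch brings SGD arbitrarily close to the optimal error. The learning rate and weight decay are constant, and the batch size is arbitrary (Theorem 2).
- For classification, we give an explicit curriculum under which gradient descent converges to a Bayes-optimal limit. No early stopping is needed (Theorem 3).

## 2. Preliminary on Mentors and Corrupted Labels

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. $N(0,I_d)$, forming the rows of $X$. Let $\mathbf w^\circ$ be an unknown unit vector. The labels are $y_i=\varphi(\mathbf x_i^T\mathbf w^\circ,\xi_i)$, where the noise variables $\xi_i$ are i.i.d. and independent of $X$. Each label is replaced by a random one with probability $p\in(0,1)$.

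- **Model C (classification).** The clean label is $\operatorname{sign}(\mathbf x^T\mathbf w^\circ)$, and a random label is uniform on $\{\pm1\}$. The loss of a prediction $z$ is $\ell=\log(1+e^{-yz})$.
- **Model R (regression).** The clean label is $\mathbf x^T\mathbf w^\circ+N(0,\sigma^2)$ with $\sigma>0$, and a random label is $N(0,1+\sigma^2)$. The loss is $\ell=(y-z)^2/2$.

The clean test error of a student $\mathbf w$ is $\angle(\mathbf w,\mathbf w^\circ)/\pi$ in Model C and $\sigma^2+\|\mathbf w-\mathbf w^\circ\|^2$ in Model R. The student starts at $\mathbf w^0=0$ and follows the SPADE update of Jiang et al.:
$$
\mathbf w^{t+1}=\mathbf w^t-\alpha\Big(\theta\mathbf w^t+\frac1B\sum_{i\in\Xi_t}v_i^t\,\nabla\ell_i(\mathbf w^t)\Big).\tag{1}
$$
Here $\Xi_t$ is a fresh uniformly random set of $B$ samples, $\theta>0$ is the weight decay, and the mentor supplies the weights $v_i^t$.

A *first-order method* starts from $0\in\mathbb R^d$ and $\mathbf y\in\mathbb R^n$ and performs a fixed finite list of operations. It may form linear combinations, multiply by $X$ or $X^T/n$, and apply continuous functions of at most linear growth entrywise to its $n$-vectors. This class contains Bayes AMP. It also contains full-batch SPADE with any bounded continuous mentor that reads a sample's label and entire loss history.

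Let $Z\sim N(0,1)$ and $Y=\varphi(Z,\xi)$. The letter $\gamma$ always denotes an independent standard Gaussian. For $s\in[0,1)$, let $p_s(y|x)$ be the density of $\varphi(x+\sqrt{1-s}\,\gamma,\xi)$. Define
$$
g_s(x,y)=\partial_x\log p_s(y|x),\qquad I(s)=\mathbb E\,g_s\big(sZ+\sqrt{s(1-s)}\,\gamma,\;Y\big)^2 .
$$
Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density, $\phi=\phi_1$, and $\Phi$ for the distribution function of $\phi$. In Model C,
$$
g_s(x,y)=\frac{y}{\sqrt{1-s}}\,k\Big(\frac{yx}{\sqrt{1-s}}\Big),\qquad k(x)=\frac{(1-p)\phi(x)}{p/2+(1-p)\Phi(x)}.\tag{2}
$$
In Model R,
$$
g_s(x,y)=\frac{P_s(x,y)\,(y-x)}{\sigma^2+1-s},\qquad \frac{P_s}{1-P_s}=\frac{(1-p)\,\phi_{\sigma^2+1-s}(y-x)}{p\,\phi_{1+\sigma^2}(y)}.\tag{3}
$$
In both models $I(0)>0$, and $(1-s)I(s)\to0$ as $s\to1$. We can therefore set
$$
q_*=\min\{s\in(0,1):\ \delta I(s)=s/(1-s)\},\qquad V=1-q_* .
$$

The following benchmark is essentially known. Part (a) is due to Celentano et al. (2020), and part (b) follows from Barbier et al. (2019). Appendix B derives both in the form we need.

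**Proposition 1.**

(a) *The output of every first-order method satisfies $\|\mathbf w-\mathbf w^\circ\|^2\ge V-o_P(1)$.*

(b) *In Model C, with $\mathbf w^\circ$ uniform on the sphere, every estimator has test error at least $\pi^{-1}\arccos\sqrt{q_*}-o_P(1)$.*

## 3. The Optimal Curriculum

### 3.1. The mentor at the end of training

Fix $\theta>0$. We say that a bounded continuous mentor $v(\ell,y)$ *supports an optimal student* if, for every $\varepsilon>0$, some first-order method has an output $\mathbf w$ satisfying
$$
\|\mathbf w-\mathbf w^\circ\|^2\le V+\varepsilon,\qquad \Big\|\theta\mathbf w+\frac1n\sum_i v(\ell_i,y_i)\nabla\ell_i(\mathbf w)\Big\|\le\varepsilon
$$
with probability tending to one.

Consider the joint distribution of loss, label and label correctness over the training set. As $n\to\infty$ and then $\varepsilon\to0$, it has the same limit for all first-order outputs satisfying the first inequality (Appendix C). Let $v_{\rm CE}(\ell,y)$ be the conditional probability of a correct label under this limit. This is the mentor that cross-entropy training learns from unlimited verified labels.

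**Theorem 1.** *Exactly one mentor $v_*$ supports an optimal student. It is proportional to $\theta$.*

*In Model R, with $\theta=\sigma^2/\delta$, it is given by*
$$
\operatorname{logit}v_*=\operatorname{logit}v_{\rm CE}-\log\frac{\sigma^2+V}{\sigma^2}.\tag{4}
$$

*In Model C it depends only on the loss, and is given parametrically by*
$$
z=\sqrt V\,\big(x+k(x)\big),\qquad \ell=\log(1+e^{-z}),\qquad v_*=\frac{\theta\delta}{\sqrt V}\,k(x)\,(1+e^{z}),\qquad x\in\mathbb R.\tag{5}
$$

*In neither model is $v_*$ a multiple of $v_{\rm CE}$.*

Eq. (4) amounts to a small change in how the mentor is trained. In its cross-entropy, wrong labels should carry the class weight (test error)/(noise variance). If this ratio is 10, a label that is correct with probability 0.9 should receive weight 0.47.

In Eq. (5), the weight tends to zero for very small losses as well as for very large ones. The optimal mentor therefore lies outside the decreasing class treated in Proposition 1 of Jiang et al.

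### 3.2. The mentor during training

Theorem 1 does not say that training reaches the optimal student. The next result shows that a curriculum can lead it there.

**Theorem 2.** *In Model R let $\theta=\sigma^2/\delta$. In Model C let $\theta$ be sufficiently small in terms of $\delta$ and $p$. For every $\varepsilon>0$ there are a function $v$ with values in $[0,1]$ and constants $T_0,N_0$ with the following property.*

*Fix $N\ge N_0$ and take any batch size $1\le B\le n$. Run Eq. (1) for $T=\lceil Nn/B\rceil$ steps, with $\alpha=T_0/T$ and $v_i^t=v(\ell_i(\mathbf w^t),y_i,t/T)$. Then, for all large $n$,*
$$
\mathbb P\big(\|\mathbf w^T-\mathbf w^\circ\|^2\le V+\varepsilon\big)\ge1-\varepsilon .
$$
*In Model C, the function $v$ does not depend on the label.*

The proof, in Appendix D, builds a continuous path of equilibria starting at zero. The Bayes fixed points for growing sample size do not always give such a path, because they can jump at a phase transition. We instead take the score $g_s$ at each level $s<q_*$ and smooth it by a Gaussian kernel. A convexity argument selects the kernel width. It also ensures that the resulting equilibrium has at most two unstable directions, which small changes in the weights can control.

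### 3.3. Discussions

Proposition 1 and Theorem 2 show that, in these models, encoding the loss history cannot lower the best error of full-batch training in a bounded number of steps. In Model C, no other use of the noisy training set can lower it either.

**Remark 1.** Theorem 2 and Theorem 3(c) below extend to other label models, if the weighted loss is replaced by a general time-dependent loss. It suffices that $p_s>0$, $I(0)>0$, $q_*$ exists, and condition (A) of Appendix A holds. The proofs cover this case.

## 4. The Algorithm

Theorem 2 describes the student at a prescribed time, and its small corrections are not in closed form. In Model C both drawbacks can be removed. For $a\in(0,1]$, let $v_*^{(a)}$ be the mentor in Eq. (5) with $V$ computed at sample ratio $a\delta$. The prefactor $\theta\delta$ is unchanged.

> **Algorithm 1.** Paced training with the optimal mentor.
>
> **Input:** the data, a number of stages $J$, a stage length $N$, and $\alpha,\theta$.
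>
> 1. Set $\mathbf w=0$. Give each sample an independent tag $U_i$, uniform on $[0,1]$.
> 2. For $j=1,\dots,J-1$, take $N$ full-batch steps of Eq. (1) with $v_i=\mathbb 1(U_i\le j/J)\,v_*^{(j/J)}(\ell_i)$.
> 3. Take full-batch steps with $v_i=v_*(\ell_i)$ indefinitely.

With a fixed mentor $v$, full-batch training is gradient descent on the underlying objective $\frac1n\sum_i\int_0^{\ell_i}v(x,y_i)\,dx+\frac\theta2\|\mathbf w\|^2$. We say that training *settles* at $\mathbf w^\infty$ if, with probability tending to one, the iterates converge to a strict local minimizer $\mathbf w^\infty$ of this objective, at a geometric rate independent of $n$. Put
$$
\kappa_*=\delta V^2\,\mathbb E\big[\partial_xg_{q_*}(q_*Z+\sqrt{q_*V}\,\gamma,\,Y)^2\big].
$$

**Theorem 3.** *Let $\theta$ be as in Theorem 2.*

(a) *In Model C, let $J$ and $\alpha N$ be sufficiently large constants, and $\alpha$ a sufficiently small one. Then Algorithm 1 uses weights in $[0,1]$ and settles at some $\mathbf w^\infty$. In probability, $\|\mathbf w^\infty-\mathbf w^\circ\|^2\to V$, and the test error tends to the Bayes error $\pi^{-1}\arccos\sqrt{q_*}$.*

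(b) *The same holds without tags, if Step 2 is replaced by the full-batch curriculum of Theorem 2 with $\varepsilon$ small and $N$ large.*

(c) *In Model R, suppose $\kappa_*<1$. For every $\varepsilon>0$, a full-batch curriculum as in Theorem 2, followed by a fixed mentor with values in $[0,1]$, settles at a point with $\|\mathbf w^\infty-\mathbf w^\circ\|^2\le V+\varepsilon+o_P(1)$.*

Appendix E gives the proof. The number of steps tends to infinity before $n$ does, and $\delta<1$ is allowed. So the student stays Bayes-optimal under unlimited training, even when it has enough parameters to fit every corrupted label.

## 5. Related Work

Losses whose stationary equations match those of Bayes inference were derived by Kinouchi and Caticha (1996), Advani and Ganguli (2016), and Aubin et al. (2020). The last paper also confirms the match numerically. The weighted gradient in Theorem 1 is the gradient of this known loss. Theorem 1 adds its uniqueness among mentors and its relation to the cross-entropy mentor. Theorems 2 and 3 show that training finds the optimal point.

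For non-convex losses with $n$ proportional to $d$, Vilucchio et al. (2025) characterize the global minimum under a stability condition and attain it by AMP. Guarantees for gradient descent itself need $n\gtrsim d\log d$ (Mei et al., 2018) or a large ratio $n/d$ (Han, 2025; Montanari and Saeed, 2026). These works treat a fixed loss. We let the loss change during training and remove the condition on $n/d$.

Javanmard et al. (2025) derive optimal retraining rules for noisy labels within AMP, keeping its memory terms. Saglietti et al. (2022) analyze curriculums in teacher–student models by methods of statistical physics. The view of a curriculum as a continuation method goes back to Bengio et al. (2009).

Several of our tools are borrowed. The conditioning and contraction arguments follow Bolthausen (2014). Our limit model is a coordinate-free form of state evolution (Bayati and Montanari, 2011). Celentano (2024) proved local convexity of a TAP free energy by a Gaussian comparison after conditioning on AMP iterates, and Lemma 7 adapts this idea. The steering step uses standard linear control theory (Sontag, 1998).

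## 6. Conclusions

In the models studied here, reweighting by loss, label and epoch is enough for optimal first-order learning. In classification it is enough for Bayes-optimal learning. The right weight is not the probability that the label is correct.

The results are asymptotic, with unquantified constants. They assume a linear student, isotropic Gaussian features and known model parameters. Whether the correction in Eq. (4) helps deep students remains to be tested.

# Supplementary Materials

## A. The Limit Model

A prime on a function denotes the derivative in its first argument. We use the following regularity condition.

**(A)** $Y$ has all moments, and $g_s(x,y)$ and $g_s'(x,y)$ are continuous in $(s,x,y)$. For $s$ bounded away from 1, $|g_s(0,y)|+\sup_x|g_s'(x,y)|$ is bounded by a polynomial in $|y|$.

This is immediate in Model C. In Model R it follows from $P_s\cdot(y-x)^2\le C(1+y^2)$. It implies that $I$ is continuous.

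Let $\omega=sZ+\sqrt{s(1-s)}\,\gamma$, so that $Z-\omega\sim N(0,1-s)$ is independent of $\omega$. Differentiating the Gaussian kernel in $p_s$ gives, with $g_s$ evaluated at $(\omega,Y)$,
$$
\mathbb E[Z-\omega\mid\omega,Y]=(1-s)g_s,\qquad \operatorname{Var}(Z\mid\omega,Y)=(1-s)\big(1+(1-s)g_s'\big).\tag{6}
$$
Hence $g_s'>-1/(1-s)$, $\mathbb E[g_s|\omega]=0$ and $\mathbb E[g_s'+g_s^2|\omega]=0$.

Take the probability space generated by $\xi$ and an independent i.i.d. Gaussian sequence. The Hilbert space $H=\mathbb R\oplus L^2$ is separable. So there is a linear isometry $G$ from $H$ into the closed linear span of the sequence. Put $e=(1,0)$, $Z=Ge$, $Y=\varphi(Z,\xi)$, and
$$
\mathsf X(m,b)=G(m,b)+b/\sqrt\delta,\qquad \mathsf X^*a=G^*a+(0,a)/\sqrt\delta .
$$
If $a$ is a function of $\xi$ and $GW$ for a closed subspace $W$, then $G^*a\in W$ by independence. If $w=(s,b)$ and $b=\sqrt\delta\,h(Gw,Y)$, then Gaussian integration by parts in $G(0,b)$ gives
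$$
\delta\,\mathsf X^*h=\big(\delta\,\mathbb E[hZ],\ (1+\delta\,\mathbb Eh')\,b\big).\tag{7}
$$

Any first-order method can be run with $\mathsf X,\mathsf X^*,Y$ in place of $X,X^T/n,\mathbf y$. We call the results the *limits* of its vectors, and we regard $e$ as the limit of $\mathbf w^\circ$. On $\mathbb R^n$ we use $\langle\mathbf a,\mathbf b\rangle_n=\mathbf a^T\mathbf b/n$. The sign $\approx$ means equality up to $o_P(1)$ in norm. In these norms, $\|X\|\le C$ with probability tending to one.

**Lemma 1.** *Inner products among $\mathbf w^\circ$ and the $d$-vectors of a first-order method converge in probability to those of their limits. Its $n$-vectors are $\approx$ i.i.d. samples of their limits, jointly with the $\xi_i$.*

*Proof.* We reveal $X$ one product at a time, and maintain the following objects.

- Orthonormal vectors $u_1=e,u_2,\dots$ spanning $\mathcal U\subset H$. Orthonormal functions $a_1,a_2,\dots$ of $(\xi,G\mathcal U)$ spanning $A\subset L^2$. They satisfy $\mathcal U\subset E:=\mathbb R\oplus A$.
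- $n$ i.i.d. copies of $(\xi,Gu_1,Gu_2,\dots)$. These give a sample $\hat a\in\mathbb R^n$ of every function $a$ of those variables.
- A linear map $u\mapsto\hat u$ from $E$ to $\mathbb R^d$ that preserves inner products up to $o_P(1)$.
- Exactly orthonormal vectors $\mathbf u_i\approx\hat u_i$ and $\mathbf a_j\approx\hat a_j$. Only $X\mathbf u_i$ and $X^T\mathbf a_j$ have been revealed, and $X\mathbf u_i\approx\widehat{\mathsf Xu_i}$, $X^T\mathbf a_j/n\approx\widehat{\mathsf X^*a_j}$.

Start by revealing $X\mathbf w^\circ$ and the $\xi_i$. At every stage, the block of $X$ between the complements of the $\mathbf u_i$ and of the $\mathbf a_j$ is conditionally standard Gaussian. By linearity, it suffices to handle a product with a new unit direction. We orthonormalize its finite counterpart, which changes it by $o_P(1)$.

Let $u=(m,b)\in E$ be a unit vector orthogonal to $\mathcal U$. With a fresh standard Gaussian vector $\boldsymbol\gamma$,
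$$
X\mathbf u\approx\sum_j\langle\mathsf X^*a_j,u\rangle\,\hat a_j+\boldsymbol\gamma=\hat b/\sqrt\delta+\boldsymbol\gamma,
$$
because $G^*a_j\in\mathcal U$. Take $\boldsymbol\gamma$ as the sample of $Gu$.

Let $a$ be a unit function of $(\xi,G\mathcal U)$ orthogonal to $A$. With a fresh standard Gaussian vector $\boldsymbol\gamma'$,
$$
X^T\mathbf a/n\approx\sum_i\langle\mathsf Xu_i,a\rangle\,\hat u_i+\boldsymbol\gamma'/\sqrt n=\widehat{G^*a}+\boldsymbol\gamma'/\sqrt n .
$$
Set $\widehat{(0,a)}=\boldsymbol\gamma'/\sqrt d$. In both cases, the law of large numbers shows that the listed properties persist.

Finally, an entrywise continuous function of linear growth preserves $\approx$. This follows from uniform continuity on compact sets and square integrability of the limits. ∎

**Lemma 2.** *The limits of all first-order outputs lie in a closed subspace $W$, onto which $e$ has the projection*
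$$
w_*=\big(q_*,\sqrt\delta\,h_*(Gw_*,Y)\big),\qquad h_*=Vg_{q_*}.
$$
*Such limits come arbitrarily close to $w_*$. For every $w\in W$,*
$$
\|w-e\|^2=V+\|w-w_*\|^2.\tag{8}
$$

*Proof.* Let $W_0=\{0\}$. Given $W_j$, let $w_j$ be the projection of $e$ onto it, and let $q_j=\|w_j\|^2$. Let $A_j$ be the space of square-integrable functions of $(Y,GW_j)$. By Eq. (6), $g^{(j)}:=g_{q_j}(Gw_j,Y)$ is the projection of $(Z-Gw_j)/(1-q_j)$ onto $A_j$. Define
$$
W_{j+1}=\big\{\big(\mathbb E[a\,g^{(j)}],\ a/\sqrt\delta\big):a\in A_j\big\}.
$$

Suppose $W_{j-1}\subset W_j$. Gaussian regression on $(Z,GW_{j-1})$ shows that $g^{(j)}$ projects to $g^{(j-1)}$ on $A_{j-1}$. Hence $W_j\subset W_{j+1}$. The same regression for any two nested subspaces shows that $I$ is nondecreasing.

Clearly $\mathsf XW_j\subset A_j$. For $a\in A_j$, the vector $G^*a$ lies in $W_j+\mathbb Re$, and its coefficient along $e-w_j$ is $\mathbb E[ag^{(j)}]$. So $\mathsf X^*A_j\subset W_{j+1}$. The closure $W$ of $\bigcup_jW_j$ therefore contains the limits of all outputs.

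Minimizing $(1-\mathbb E[ag^{(j)}])^2+\mathbb Ea^2/\delta$ over $a$ gives
$$
q_{j+1}=\frac{\delta I(q_j)}{1+\delta I(q_j)},\qquad w_{j+1}=\big(q_{j+1},\sqrt\delta\,(1-q_{j+1})g^{(j)}\big).
$$
Thus $q_j\uparrow q_*$. The $w_j$ converge to the projection of $e$ onto $W$, which has the stated form by continuity of $g$.

Each $w_j$ is the limit of a first-order method, namely Bayes AMP. Indeed, $w_{j+1}$ is a linear combination of $w_j$ and $\mathsf X^*g^{(j)}$, and $Gw_{j+1}=\mathsf Xw_{j+1}-(1-q_{j+1})g^{(j)}$. Eq. (8) is the Pythagorean theorem. ∎

## B. Derivation of Proposition 1

Part (a) follows from Lemma 1 and Eq. (8).

In Model C, we have $(1-s)I(s)=\mathbb E\,\mathcal K\big(\sqrt{s/(1-s)}\,\gamma\big)$, where
$$
\frac1{\mathcal K(x)}=\frac{1-(1-p)^2}{4(1-p)^2\phi(x)^2}+\frac{\Phi(x)\Phi(-x)}{\phi(x)^2}.
$$
The function $\Phi(x)/\phi(x)=\int_0^\infty e^{xu-u^2/2}\,du$ is log-convex. So the second term is even and log-convex, and both terms increase with $|x|$. Therefore
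$$
(1-s)I(s)\ \text{ is decreasing in Model C.}\tag{9}
$$
It follows that $q_*$ is the unique maximizer of $s+\log(1-s)+\delta\int_0^sI$.

Up to constants, this function is the potential of Barbier et al. (2019) for a standard Gaussian prior. Their Theorem 2 states that, when its maximizer is unique, the absolute overlap of a posterior sample with the truth converges to that maximizer in probability. Our labels depend only on the direction of the parameter. Hence two independent posterior samples on the sphere satisfy $|\langle\mathbf w^{(1)},\mathbf w^{(2)}\rangle|\to q_*$.

Fix a unit-norm estimator $\hat{\mathbf w}$. Let $\mu$ be the posterior mass of the cap $\mathcal C=\{\mathbf w:\langle\hat{\mathbf w},\mathbf w\rangle\ge\sqrt{q_*+\varepsilon}\}$. Then
$$
(q_*+\varepsilon)\,\mathbb E\mu^2\le\mathbb E\big[\langle\mathbf w^{(1)},\mathbf w^{(2)}\rangle\,\mathbb 1(\mathbf w^{(1)},\mathbf w^{(2)}\in\mathcal C)\big]\le q_*\,\mathbb E\mu^2+o(1).
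$$
So $\mathbb E\mu\to0$, which proves (b). ∎

## C. Proof of Theorem 1

By Eq. (8), the limits of near-optimal students converge to $w_*$. By Lemma 1, the limiting training predictions are therefore $z_*=\mathsf Xw_*=\omega+h_*(\omega,Y)$, where $\omega=Gw_*$. For each $y$, the map $x\mapsto x+h_*(x,y)$ is an increasing bijection of $\mathbb R$, by Eqs. (2), (3) and (6).

The weighted gradient is continuous on $H$. So $v$ supports an optimal student exactly when
$$
\mathsf X^*a=\theta w_*,\qquad a:=-v\big(\ell(z_*,Y),Y\big)\,\ell'(z_*,Y).
$$

Eq. (6) and the identity $\delta VI(q_*)=q_*$ give
$$
\delta\,\mathbb Eh_*^2=\delta\,\mathbb E[h_*Z]=q_*V,\qquad \delta\,\mathbb Eh_*'=-q_* .\tag{10}
$$
Hence $\delta\mathsf X^*h_*=Vw_*$ by Eq. (7), and $a=\theta\delta g_{q_*}$ is a solution.

Conversely, $a$ is a function of $(\omega,Y)$, so $G^*a\in\operatorname{span}(e,w_*)$. The second coordinate of $\mathsf X^*a=\theta w_*$ then forces $a$ to be a multiple of $h_*$. So the solution is unique. Continuity and full support determine $v$ everywhere.

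In Model C, we have $-\ell'=y/(1+e^{yz})$, which gives Eq. (5). This weight tends to 0 as $x\to\infty$. In contrast,
$$
v_{\rm CE}=\frac{(1-p/2)\Phi(x)}{p/2+(1-p)\Phi(x)}\to1 .
$$

In Model R, $P=P_{q_*}(\omega,Y)$ is the probability of a correct label given $(\omega,Y)$. The training residual is
$$
Y-z_*=(Y-\omega)\,\frac{\sigma^2+V(1-P)}{\sigma^2+V}.
$$
For fixed $Y$, this is odd and increasing in $Y-\omega$, while $P$ is even. So $P$ is a function of the loss and the label, and $P=v_{\rm CE}$. Dividing $\theta\delta g_{q_*}$ by the residual gives
$$
v_*=\frac{\theta\delta\,P}{\sigma^2+V(1-P)}.
$$
For $\theta=\sigma^2/\delta$ this is Eq. (4). The ratio $v_*/P$ is not constant. ∎

## D. Proof of Theorem 2

### D.1. Anchors

An *anchor* is a triple $(s,r,h)$ with the following properties. The functions $h(x,y)$ and $h'(x,y)$ are continuous, $h(0,y)$ is bounded, and $-1<\inf h'\le\sup h'<\infty$. With $h$ evaluated at $(sZ+\sqrt r\,\gamma,\,Y)$,
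$$
\delta\,\mathbb Eh^2=r,\qquad \kappa:=\delta\,\mathbb Eh'^2<1,\qquad \lambda:=1+\delta\,\mathbb Eh'>0,\qquad \delta\,\mathbb E[hZ]=s\lambda.\tag{11}
$$

**Lemma 3.** *Each anchor has a unique point $w=(s,b)$ with $\|b\|^2=r$ and $b=\sqrt\delta\,h(Gw,Y)$.*

*Proof.* Assume $r>0$, since the case $r=0$ is trivial. The map $b\mapsto\sqrt\delta\,h(sZ+G(0,b),Y)$ preserves the sphere $\|b\|^2=r$. Expand it in Hermite polynomials of $G(0,b)/\sqrt r$, and let $\beta_j$ be the squared norm of the part of degree $j$. Then $\sum_jj\beta_j=r\kappa$. If $\langle b,\tilde b\rangle=\nu r$, the images of $b$ and $\tilde b$ have squared distance
$$
2\sum_j\beta_j(1-\nu^j)\le2(1-\nu)r\kappa=\kappa\|b-\tilde b\|^2 .
$$
The contraction principle applies. ∎

The contraction principle with a parameter, after rescaling to the unit sphere, shows that $w$ varies continuously along the families used below. At $s=r=0$, continuity follows from $\|w\|^2=s^2+r$.

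Given an anchor, write $\omega=Gw$ and $S=\operatorname{span}(e,w)$. Define its *force* $\psi$ by $\psi(x+h(x,y),y)=h(x,y)$. The force is Lipschitz in its first argument. Since $\mathsf Xw=\omega+h$, Eq. (7) shows that $w$ is a zero of
$$
F(u)=\lambda u-\delta\,\mathsf X^*\psi(\mathsf Xu,Y).
$$
The linearization of $F$ at $w$ is
$$
\mathcal H=\lambda+\delta\,\mathsf X^*D\,\mathsf X,\qquad D=-\psi'(\mathsf Xw,Y)=-\frac{h'}{1+h'}.
$$
The values of $-\psi'$ lie in a compact interval $\mathcal J\subset(-1,\infty)$.

### D.2. A path of anchors

Fix $\bar s<q_*$. In Model C let $\chi=1$. Otherwise let $\chi(y)=e^{-\epsilon y^2}$ for a small $\epsilon>0$. For $s\in[0,\bar s]$, put $\bar r=s(1-s)$. With $g_s$ evaluated at $(sZ+\sqrt{\bar r}\,\gamma,Y)$, define
$$
\beta_s=\frac{s}{\delta\,\mathbb E[\chi g_s^2]},\qquad \nu_s=-\frac{\mathbb E[\chi g_s']}{\mathbb E[\chi g_s^2]},\qquad f_s=\beta_s\chi g_s,\qquad \lambda_s=1-s\nu_s .
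$$
As $\epsilon\to0$, we have $\nu_s\to1$ and $\beta_s\to s/(\delta I(s))<1-s$, uniformly in $s$. So we may assume
$$
\nu_s>0,\qquad \max(1,\nu_s)\,(s+\beta_s)<1\qquad\text{on }[0,\bar s].\tag{12}
$$
In particular $\beta_s<\lambda_s$ and $f_s'\ge-\beta_s/(1-s)>-1$. By (A), $f_s'$ and $f_s(0,y)$ are bounded.

The definitions give $\delta\,\mathbb Ef_s^2\le s\beta_s$ and $\delta\,\mathbb Ef_s'=\lambda_s-1$. By Eq. (6),
$$
\delta\,\mathbb E\big[f_s\cdot((1-s)Z-\sqrt{\bar r}\,\gamma)\big]=s(1-s).
$$
Integrating by parts in $\gamma$ yields $\delta\,\mathbb E[f_sZ]=s\lambda_s$.

Now let $s>0$. For $0\le r\le\bar r$, define
$$
f_{s,r}(x,y)=\mathbb E f_s\big(x+\sqrt{\bar r-r}\,\gamma,\,y\big),\qquad R(r)=\delta\,\mathbb Ef_{s,r}\big(sZ+\sqrt r\,\gamma,\,Y\big)^2 .
$$
By the Hermite expansion, $R$ is a power series with nonnegative coefficients, and $R'(r)=\delta\,\mathbb Ef_{s,r}'^2$. We have $R(0)>0$ because $\mathbb E[f_sZ]\ne0$. We also have $R(\bar r)\le s\beta_s<\bar r$. Since $R$ is convex and nondecreasing, it has a unique fixed point $r_s$, and
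$$
0<r_s\le s\beta_s,\qquad R'(r_s)<1 .
$$

Put $h_s=f_{s,r_s}$. Smoothing preserves $\mathbb E[f_sZ]$, $\mathbb Ef_s'$ and the bounds on $f_s'$. So $(s,r_s,h_s)$ is an anchor.

Uniqueness of $r_s$ makes it continuous in $s$. Adding the anchor $(0,0,0)$, we obtain a continuous path $w_s$ with $w_0=0$, and
$$
\|w_s-e\|^2=(1-s)^2+r_s\le1-s.\tag{13}
$$
The derivatives $\psi_s'$ are jointly continuous, and one interval $\mathcal J$ serves the whole path.

For $s>0$, let $\zeta=Z-\mathbb E[Z|\omega]$. Integration by parts and Eq. (12) give
$$
\delta\,\mathbb E[h_s\omega]=s^2-s\nu_s(s^2+r_s)>0,\qquad \delta\,\mathbb E[h_s\zeta]=\frac{s\,r_s}{s^2+r_s}>0.\tag{14}
$$

### D.3. The forces come from mentors

Define $v_s$ by $-v_s\ell'=\theta\delta\psi_s/\lambda_s$. With this mentor, the gradient in Eq. (1) corresponds to $\theta F_s/\lambda_s$. We have $v_0=0$. We check that $0<v_s<1$ for $s>0$.

In Model C, $yh_s(x,y)$ is a positive function of $yx$, so $v_s$ depends only on the loss. Since $k\le2\phi/p$, we have $yh_s/\lambda_s\le Ce^{-x^2/2}$, where $C$ depends only on $\delta$ and $p$. Hence
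$$
v_s=\theta\delta\,\frac{yh_s}{\lambda_s}\,\big(1+e^{y(x+h_s)}\big)<1
$$
for small $\theta$, uniformly in $\bar s$.

In Model R, fix $y$. Then $f_s$ is odd in $y-x$, and $0<f_s/(y-x)\le\beta_s/(\sigma^2+1-s)$. Gaussian smoothing fixes linear functions. On odd functions, it acts on the positive half-line through the positive kernel $\phi_\Sigma(u-u')-\phi_\Sigma(u+u')$. So $h_s$ is also odd and obeys the same bounds. Therefore $v_s$ depends only on the loss and the label, and
$$
0<v_s=\frac{\sigma^2}{\lambda_s}\cdot\frac{h_s}{y-x-h_s}\le\frac{\sigma^2\beta_s}{\lambda_s(\sigma^2+1-s-\beta_s)}<1 .
$$
At zero loss, $v_s$ is defined by continuity.

A *control* is a function $a=-\ell'\,\tilde v(\ell,y)$, where $\tilde v$ is smooth with compact support in $\{\ell>0\}$. In Model C we require $\tilde v$ not to depend on $y$. Adding a small multiple of a control to $\psi_s$ keeps the weights in $[0,1]$, locally uniformly in $s>0$. For Remark 1, every smooth compactly supported $a(z,y)$ counts as a control.

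At a given anchor, let $\mathcal A$ be the closure in $L^2$ of the variables $a(\mathsf Xw,Y)$. It consists of the following square-integrable functions of $(\omega,Y)$:

- in Model C, those equal to $Y$ times a function of $Y\omega$;
- in Model R, those that are odd in $Y-\omega$ for fixed $Y$;
- for Remark 1, all of them.

In each case, $\mathcal A$ contains $h$ and is invariant under multiplication by $D$.

### D.4. Curvature

Let $c$ be a linear functional on $\operatorname{span}(Z,\omega)$. For $\Gamma$ in this span, write $m=\mathbb E[\Gamma Z]$ and $c=c(\Gamma)$, and put
$$
Q(\Gamma)=m^2+(\lambda-1)\mathbb E\Gamma^2+2c\big(\mathbb E[\Gamma\omega]-ms\big)-c^2r-\delta\,\mathbb E\big[h'(\Gamma+ch)^2\big].\tag{15}
$$
Call the anchor *stable* if $Q$ is positive definite for some choice of $c$. The zero anchor is stable.

**Lemma 4.** *For every anchor there are $c_0,\rho>0$ and $C\ge0$ with the following property. If $\tilde D$ takes values in $\mathcal J$ and $\|\tilde D-D\|\le\rho$, then*
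$$
\lambda\|u\|^2+\delta\,\mathbb E[\tilde D(\mathsf Xu)^2]\ge2c_0\|u\|^2-C\|\Pi_Su\|^2\qquad(u\in H),
$$
*where $\Pi_S$ is the projection onto $S$. For a stable anchor we may take $C=0$.*

*Proof.* Whenever $\tau>0$ and $1+\tau\tilde D>0$, completing the square gives
$$
\tilde D\,(x+x')^2\ge\frac{\tilde D}{1+\tau\tilde D}\,x^2-\frac{x'^2}{\tau}.\tag{16}
$$

Consider variables $\Gamma=Gu+\nu\gamma$ of unit variance. Let $\bar\Gamma$ be the projection of $\Gamma$ onto $\operatorname{span}(Z,\omega)$, and put $m=\mathbb E[\Gamma Z]$. Let $c=c(\bar\Gamma)$ if the anchor is stable, and $c=0$ otherwise. For $\tilde w=(\tilde s,\tilde b)\in H$, define
$$
\Lambda_\tau=\lambda-\frac{1-m^2-2c\big(\mathbb E[\Gamma\,G\tilde w]-m\tilde s\big)+c^2\|\tilde b\|^2}{\tau}+\mathbb E\Big[\frac{\tilde D}{1+\tau\tilde D}\big(\sqrt\delta\,\Gamma+c\tilde b\big)^2\Big].\tag{17}
$$

First take $(\tilde w,\tilde D)=(w,D)$. Since $\Gamma-\bar\Gamma$ is independent of $(Z,\omega,\xi)$, the quantity $\Lambda_\tau$ is a $C^1$ function of $(\tau,\bar\Gamma)$ alone. We have $\Lambda_1=Q(\bar\Gamma)$. At $\tau=1$ and $\bar\Gamma=0$, we have $\partial_\tau\Lambda_\tau=1-\kappa>0$.

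Fix $\tau$ slightly larger than 1. By compactness, $\Lambda_\tau\ge3c_0-C\,\mathbb E\bar\Gamma^2$ for some $c_0>0$ and $C$. In the stable case we may take $C=0$: use the derivative in $\tau$ near $\bar\Gamma=0$, and the positivity of $Q$ elsewhere.

The squares in the last term of Eq. (17) are uniformly integrable over all $\Gamma$. Hence, for $(\tilde w,\tilde D)$ near $(w,D)$,
$$
\Lambda_\tau\ge2c_0-C\,\mathbb E\bar\Gamma^2\qquad\text{for all }\Gamma.\tag{18}
$$

Finally, let $u=(m,b)$ be a unit vector. Take $\Gamma=Gu$ and $\tilde w=w$. Apply Eq. (16) with $x=\sqrt\delta\,\Gamma+c\tilde b$ and $x'=b-c\tilde b$, so that $x+x'=\sqrt\delta\,\mathsf Xu$. This gives $\lambda+\delta\,\mathbb E[\tilde D(\mathsf Xu)^2]\ge\Lambda_\tau$. ∎

In particular, $\mathcal H$ is bounded below by $2c_0$ on $S^\perp$. So its spectral subspace $H_-$ for $(-\infty,0]$ has dimension at most two, and $\mathcal H$ is uniformly positive on $H_-^\perp$.

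### D.5. Steering

The next lemma shows that the controls act on every unstable direction.

**Lemma 5.** *Consider an anchor on the path with $s>0$. If $(\mathcal H+\eta)u=0$ for some $\eta\ge0$, and $\mathsf Xu\perp\mathcal A$, then $u=0$.*

*Proof.* The function $1/\tau-\delta\,\mathbb E[D/(1+\tau D)]$ equals $\lambda$ at $\tau=1$ and diverges as $\tau\to0$. Choose $\tau\in(0,1]$ at which it equals $\lambda+\eta$. Put $K=-\tau D/(1+\tau D)$. Then $|K|\le|h'|$ and $\tau(\lambda+\eta)=1+\delta\,\mathbb EK$. For $u=(m,b)$, write $\Delta u=b-\sqrt\delta\,K\,Gu$.

Let $u'\in S^\perp=\{0\}\oplus h^\perp$. Then $Gu'$ is independent of $(Z,\omega,\xi)$, so $\mathbb E[K\,Gu\,Gu']=\langle u,u'\rangle\,\mathbb EK$. Expanding gives
$$
0=\tau\langle u',(\mathcal H+\eta)u\rangle=\mathbb E\big[(1+\tau D)\,\Delta u\,\Delta u'\big].
$$

By the same independence, $\sqrt\delta\,K\,Gu'$ is orthogonal to $h$ and has norm at most $\sqrt\kappa\,\|u'\|$. Since $\kappa<1$, the map $\Delta$ sends $S^\perp$ onto $h^\perp$. So $(1+\tau D)\Delta u$ is a multiple of $h$. Equivalently, for some constant $c_1$,
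$$
(1+\tau D)\,\mathsf Xu=Gu+c_1h .
$$
It follows that $Gu+c_1h\perp\mathcal A$.

We also have $\lambda\langle u,w\rangle=\delta\,\mathbb E[h\,\mathsf Xu]=0$. So $G\Pi_Su=c_2\zeta$ for some $c_2$, and therefore
$$
c_2\zeta+c_1h\perp\mathcal A .
$$
We show that $c_2=0$. In Model C and for Remark 1, both $\omega$ and $h$ lie in $\mathcal A$. Testing against them in turn and using Eq. (14) gives $c_1=0$ and then $c_2=0$.

In Model R, put $q=s^2/(s^2+r_s)$, so that $q>s$. By Eq. (6), $\mathbb E[\zeta|\omega,Y]=(1-q)g_q(q\omega/s,Y)$. Multiply the function
$$
c_2(1-q)\,g_q(qx/s,y)+c_1h(x,y)
$$
by the density of $(\omega,Y)$. Orthogonality to $\mathcal A$ makes this continuous product invariant under $x\mapsto2y-x$. At $y=0$ it is also odd in $x$, so it vanishes there.

As $x\to\infty$, Eq. (3) gives
$$
0<|g_q(qx/s,0)|\le Cx\exp\Big(-\frac{(qx/s)^2}{2(\sigma^2+1-q)}\Big).
$$
Restricting the positive kernel of Appendix D.3 to $[x-1,x]$ gives
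$$
|h(x,0)|\ge C^{-1}\exp\Big(-\frac{x^2}{2(\sigma^2+1-s)}\Big).
$$
Since $q>s$, the two functions are linearly independent. So $c_2=0$.

In every case $u\in S^\perp$, and Lemma 4 forces $u=0$. ∎

**Lemma 6.** *There is $\rho'>0$ such that, for every $s\in[0,\bar s]$, every point within $\rho'$ of $w_s$ can be driven to converge to $w_s$. This is done by the weighted gradient flow in $H$, with a time-dependent mentor of the form allowed in Theorem 2.*

*Proof.* By compactness, it suffices to find one radius that works for all $s$ near a given $s_0$. Let $\mathcal H$ belong to $s_0$, and let $\Pi$ be the projection onto $H_-$.

We use the Hautus test and the pole-shifting theorem (Sontag, 1998). If no eigenvector of a symmetric matrix is orthogonal to a given subspace, then adding a matrix with range in that subspace can move the whole spectrum into the right half-plane.

By Lemma 5, there are therefore finitely many controls $a_i$ and linear functionals $c_i$ on $H_-$ with the following property. With
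$$
Lu=\delta\sum_ic_i(\Pi u)\,\mathsf X^*a_i(\mathsf Xw_{s_0},Y),
$$
the operator $\Pi(\mathcal H+L)$ on $H_-$ has its spectrum in the right half-plane.

Let $M$ be a large multiple of a Lyapunov matrix for this operator on $H_-$, and the identity on $H_-^\perp$. The system is block triangular, so $\langle Mu,(\mathcal H+L)u\rangle\ge c'\|u\|^2$ for some $c'>0$. At $s_0=0$, take $L=0$ and $M=\mathrm{Id}$.

At the point $w_s+u$, use the force $\psi_s-\sum_ic_i(\Pi u)a_i$. For $s$ near $s_0$ and $u$ small, its weights lie in $[0,1]$. After rescaling time, the flow is
$$
\dot u=-F_s(w_s+u)-Lu+o(\|u\|)\qquad\text{as }(s,u)\to(s_0,0).
$$
It remains to prove that $\langle Mu,F_s(w_s+u)+Lu\rangle\ge c''\|u\|^2$ near $(s_0,0)$. This makes $\langle Mu,u\rangle$ decay exponentially.

Take any sequences $s_j\to s_0$ and $u_j\to0$ with $u_j\ne0$. Then $F_{s_j}(w_{s_j}+u_j)=\mathcal H_ju_j$, where
$$
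\mathcal H_j=\lambda_{s_j}+\delta\,\mathsf X^*D_j\mathsf X,\qquad D_j=-\int_0^1\psi'_{s_j}\big(\mathsf X(w_{s_j}+tu_j),Y\big)\,dt .
$$
The $D_j$ take values in $\mathcal J$ and converge to $D$ in probability. So the self-adjoint operators $\mathcal H_j$ converge strongly to $\mathcal H$.

Along a subsequence, $u_j/\|u_j\|=\bar u+u_j'$ with $u_j'\to0$ weakly. Since $L$ and $M-\mathrm{Id}$ have finite rank,
$$
\frac{\langle Mu_j,(\mathcal H_j+L)u_j\rangle}{\|u_j\|^2}=\langle M\bar u,(\mathcal H+L)\bar u\rangle+\langle u_j',\mathcal H_ju_j'\rangle+o(1).
$$
By Lemma 4 and $\Pi_Su_j'\to0$, this is at least $c'\|\bar u\|^2+2c_0\|u_j'\|^2-o(1)$. Since $\|\bar u\|^2+\|u_j'\|^2\to1$, the required bound follows. ∎

### D.6. From the flow to SPADE

Choose $\bar s>q_*-\varepsilon/2$. Take a finite grid in $[0,\bar s]$ whose consecutive points $w_s$ are within $\rho'/2$ of each other. Apply Lemma 6 at each grid point in turn, for a finite time. This drives the flow from 0 to any prescribed neighborhood of $w_{\bar s}$ in some total time $T_0$.

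Record the control coefficients along this deterministic trajectory. This defines the mentor $v$. Its force is a finite combination of fixed Lipschitz functions with bounded, piecewise continuous coefficients. In particular, the force is bounded by $C(1+|z|)$.

Work on the event that $\|X\|\le C$ and $\max_i\|\mathbf x_i\|^2\le2d$, whose probability tends to one. By Gronwall's inequality, Euler's scheme approximates the flow, both in $H$ and in $\mathbb R^d$, with an error that vanishes with the step size uniformly in $n$. Lemma 1 applies to each fixed Euler scheme. So the final error of the flow in $\mathbb R^d$ converges in probability to that of the flow in $H$.

In Eq. (1), the mini-batch noise is a martingale difference. Its conditional second moment is at most $C\alpha^2(d/B)(1+\|\mathbf w^t\|^2)$. Since $T\alpha^2d/B\le C/N$ and $T\ge N$, Gronwall's inequality applies again. The mean squared distance from $\mathbf w^T$ to the endpoint of the flow tends to zero as $N\to\infty$, uniformly in $n$ and $B$. Markov's inequality and Eq. (13) complete the proof. ∎

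## E. Proof of Theorem 3

### E.1. The Bayes fixed point is stable

Evaluate Eq. (15) at $(s,r,h)=(q_*,q_*V,h_*)$. Take $\Gamma=\nu\omega+\mu(Z-\omega)$ and $c=-\mu$. Then
$$
m=\nu q_*+\mu V,\qquad \mathbb E\Gamma^2=\nu^2q_*+\mu^2V,\qquad \mathbb E[\Gamma\omega]-mq_*=q_*V(\nu-\mu).
$$
Eq. (6) gives
$$
\mathbb E[(\Gamma-\mu h_*)^2\mid\omega,Y]=\nu^2\omega^2+\mu^2V(1+h_*'),\qquad \mathbb E[h_*'|\omega]=-\mathbb E[h_*^2|\omega]/V .
$$
Substitute these and Eq. (10). The cross terms cancel, leaving
$$
Q=\mu^2\,V(1-\kappa_*)+\nu^2\,\frac{\delta}{V}\,\mathbb E[h_*^2\omega^2].\tag{19}
$$
This form is positive definite whenever $\kappa_*<1$.

**Model C.** The function $p_s$ solves the backward heat equation. Hence $(\partial_s+\frac12\partial_x^2)(p_s'^2/p_s)=p_sg_s'^2$, which gives $I'(s)=\mathbb Eg_s'^2$. By Eq. (9),
$$
\kappa_*=\delta V^2I'(q_*)\le\delta VI(q_*)=q_*<1 .
$$
Also, $1+h_*'$ is positive by Eq. (6) and tends to 1 at infinity. So $(q_*,q_*V,h_*)$ is a stable anchor, and its point is $w_*$.

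**Model R and Remark 1.** Here $h_*'$ may be unbounded, so we use the last anchor of the path. Let $\bar s\uparrow q_*$ and $\epsilon\to0$ in Appendix D.2, keeping Eq. (12). At $s=\bar s$, we have $\bar r-R(\bar r)\to0$ and $R'(\bar r)\to\kappa_*<1$. Convexity gives
$$
\big(1-R'(\bar r)\big)(\bar r-r_{\bar s})\le\bar r-R(\bar r),
$$
so $r_{\bar s}\to q_*V$. By (A) and dominated convergence, the form $Q$ of the last anchor converges to Eq. (19). That anchor is therefore eventually stable.

### E.2. Local convexity in finite dimension

Lemma 1 controls only a bounded number of steps. To control all later steps, we need a bound that is uniform over directions.

**Lemma 7.** *For every stable anchor with point $w$, there are $c_0,\rho>0$ with the following property. Let a first-order output $\tilde{\mathbf w}$ have limit $\tilde w$, where $\|\tilde w-w\|\le\rho$. Then, with probability tending to one,*
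$$
\lambda-\frac\delta n\sum_i\psi'(\mathbf x_i^T\mathbf w,y_i)\,(\mathbf x_i^T\mathbf u)^2\ge c_0
$$
*for all $\mathbf w$ with $\|\mathbf w-\tilde{\mathbf w}\|\le\rho$ and all unit vectors $\mathbf u$.*

*Proof.* We use Gordon's min–max inequality (Gordon, 1988; Thrampoulidis et al., 2015) in the following form. Let $\tilde X$, $\boldsymbol\gamma$ and $\boldsymbol\gamma'$ have independent standard Gaussian entries. For a compact set $\mathcal B$ of pairs, in Euclidean norms,
$$
\mathbb P\big(\exists(\mathbf u,\mathbf z)\in\mathcal B:\tilde X\mathbf u=\mathbf z\big)\le2\,\mathbb P\Big(\exists(\mathbf u,\mathbf z)\in\mathcal B:\big\|\mathbf z-\|\mathbf u\|\boldsymbol\gamma\big\|\le\langle\boldsymbol\gamma',\mathbf u\rangle\Big).\tag{20}
$$

Run the construction of Lemma 1, including the product $X\tilde{\mathbf w}$, and condition on what it reveals. Then $\tilde w=(\tilde s,\tilde b)\in\mathcal U$ and $\tilde b\in A$. Put $\tilde D=-\psi'(\mathsf X\tilde w,Y)$.

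For $\eta>0$, let $\mathcal D$ be the set of vectors with entries in $\mathcal J$ that lie within $\eta$ of the sample of $\tilde D$ in $\|\cdot\|_n$. The function $\psi'$ is bounded and uniformly continuous on compact sets, and $\|X\|\le C$. So, if $\rho$ is small in terms of $\eta$, then with probability tending to one $\mathcal D$ contains $-\psi'(X\mathbf w,\mathbf y)$ for all the relevant $\mathbf w$.

Call a pair $(\mathbf u,\mathbf z)$ *bad* if $\|\mathbf u\|=1$, $\|\mathbf z\|_n\le C$, and $\lambda+\delta\langle\mathbf z,\mathbf D\mathbf z\rangle_n\le c_0$ for some $\mathbf D\in\mathcal D$. Here $\mathbf D\mathbf z$ is the entrywise product, and $c_0$ comes from Lemma 4. The bad pairs form a compact set determined by the revealed information. We must exclude bad pairs with $\mathbf z=X\mathbf u$.

Apply Eq. (20) to the unrevealed block of $X$. Given $\mathbf u$, let $u=(m,b)\in E$ be such that $\hat u$ is the projection of $\mathbf u$ onto $\hat E$. Let $\nu$ be the norm of the part of $\mathbf u$ orthogonal to all the $\mathbf u_i$. It suffices to exclude bad pairs of the form
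$$
\mathbf z\approx\boldsymbol\Gamma+\mathbf b/\sqrt\delta,\qquad \boldsymbol\Gamma=\widehat{G\Pi_{\mathcal U}u}+\nu\boldsymbol\gamma,\qquad \mathbf b=\hat b+\mathbf b',
$$
where $\mathbf b'$ is orthogonal to all the $\mathbf a_j$ and $\|\mathbf b'\|_n\le\langle\boldsymbol\gamma'/\sqrt d,\mathbf u\rangle+o_P(1)$. All error terms are uniform, because $E$ has fixed dimension.

The vector $\boldsymbol\Gamma$ is a sample of $\Gamma=G\Pi_{\mathcal U}u+\nu\gamma$, which has variance $1+o_P(1)$. The vector $\boldsymbol\gamma'/\sqrt d$ is asymptotically a unit vector orthogonal to $\hat E$. Writing $\tilde{\mathbf b}$ for the sample of $\tilde b$, we obtain
$$
\|\mathbf b\|_n^2\le1-m^2+o_P(1),\qquad \langle\mathbf b,\tilde{\mathbf b}\rangle_n=\mathbb E[\Gamma\,G\tilde w]-m\tilde s+o_P(1).
$$

Apply Eq. (16) entrywise, with $x=\sqrt\delta\,\boldsymbol\Gamma+c\tilde{\mathbf b}$ and $x'=\mathbf b-c\tilde{\mathbf b}$. In the term containing $x^2$, replace $\mathbf D$ by the sample of $\tilde D$. For small $\eta$ and $\rho$, this costs at most $c_0/2+o_P(1)$. Indeed, $\boldsymbol\Gamma$ has empirical fourth moment $3+o_P(1)$, and $\tilde b$ is within $\rho$ of a fixed square-integrable variable.

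The law of large numbers and Eq. (18), with $C=0$, now give
$$
\lambda+\delta\langle\mathbf z,\mathbf D\mathbf z\rangle_n\ge\Lambda_\tau-c_0/2-o_P(1)\ge3c_0/2-o_P(1).
$$
So, with probability tending to one, no such pair is bad. ∎

Now suppose that a bounded number of training steps produces $\tilde{\mathbf w}$, whose limit is sufficiently close to the point $w$ of a stable anchor. Freeze the mentor of that anchor.

By Lemma 7, the underlying objective is strongly convex on the ball of radius $\rho$ around $\tilde{\mathbf w}$. Its gradient is Lipschitz, and both constants are independent of $n$. By Lemma 1, the gradient at $\tilde{\mathbf w}$ has norm at most $C\|\tilde w-w\|+o_P(1)$. So there is a minimizer $\mathbf w^\infty$ within $\rho/2$ of $\tilde{\mathbf w}$. For small $\alpha$, gradient descent stays in the ball and converges to $\mathbf w^\infty$ geometrically.

By Lemma 4, the same iteration in $H$ converges to $w$. The geometric rate is uniform in $n$, so we may exchange the limits in $t$ and $n$. Lemma 1 then gives, in probability,
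$$
\|\mathbf w^\infty\|\to\|w\|,\qquad \langle\mathbf w^\infty,\mathbf w^\circ\rangle\to\langle w,e\rangle.\tag{21}
$$

### E.3. Completion of the proof

**(a)** For $a\in[0,1]$, consider the label model that erases the label when the tag $U$ exceeds $a$. Its score is $\mathbb 1(U\le a)g_s$, and its information is $aI(s)$. By Eq. (9), its fixed point $q_a$ is unique and continuous in $a$. It increases from $q_0=0$ to $q_1=q_*$.

The computation in Appendix E.1 applies to this model. Hence
$$
s=q_a,\qquad r=q_a(1-q_a),\qquad h=\mathbb 1(U\le a)\,(1-q_a)\,g_{q_a}
$$
is a stable anchor for every $a$. We regard $U$ as part of $\xi$, and supply the finitely many tag indicators as initial $n$-vectors in Lemma 1. Lemmas 3 and 4 are unchanged when $h$ also depends on $U$.

The mentor of this anchor is $\mathbb 1(U\le a)v_*^{(a)}$. The estimate in Appendix D.3 bounds it by 1 for small $\theta$. The points $w_a$ form a continuous path from 0 to $w_*$, and the derivatives of the forces are continuous in probability.

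Lemma 4 and compactness give $c',\rho'>0$ such that
$$
\langle u,F_a(w_a+u)\rangle\ge c'\|u\|^2\qquad\text{for all }a\in[0,1]\text{ and }\|u\|\le\rho' .
$$
The maps $F_a$ are uniformly Lipschitz. So, for small $\alpha$, each gradient step within this ball shrinks the distance to $w_a$ by a factor $1-c''\alpha$, for some $c''>0$.

Take $J$ so large that consecutive points $w_{j/J}$ are within $\rho'/2$. Take $\alpha N$ so large that each stage halves the distance. By induction, Step 3 starts within $\rho'$ of $w_*$. It comes arbitrarily close to $w_*$ after a bounded number of steps.

Appendix E.2 now applies. Since $\|w_*\|^2=\langle w_*,e\rangle=q_*$, Eq. (21) gives both limits in (a).

**(b)** By Theorem 2 and Eq. (8), the full-batch curriculum has a limit within $\sqrt\varepsilon$ of $w_*$. Its learning rate tends to zero as $N$ grows. Apply Appendix E.2 as in (a).

**(c)** By Appendix E.1, choose $\bar s>q_*-\varepsilon$ and the cutoff so that the last anchor is stable. Appendix D.6 brings full-batch training arbitrarily close to $w_{\bar s}$. Freeze the mentor $v_{\bar s}$, and apply Appendix E.2 and Eq. (13). ∎
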